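\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}
\usepackage{hyperref}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Lm}{\mathcal{L}_{\mu}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{\LARGE \bf
Exact Rates of Accelerated Primal-Dual Flows\\ Without Lagrange Multipliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the convergence rates of the Euler--Lagrange--Rayleigh (ELR) primal-dual flows of Chang and Mesbahi without assuming that a Lagrange multiplier exists. The objective may be nonsmooth, and convex inequality constraints are allowed. When the ideal scaling holds with equality, the objective error is $\bigO(e^{-b_t})$ if and only if there is a multiplier. If there is none and the solution set is bounded, we prove matching upper and lower bounds on each individual problem, for Euclidean and power-type multiplier geometries. With matched friction, these bounds hold at all large times. A barrier-type geometry keeps the full feasibility rate without any multiplier. The results extend to every ideal scaling through a weighted average. Lastly, we remove the transport-map condition from the rates for constrained distribution flows.
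\end{abstract}

\section{INTRODUCTION}

The ODE model of Nesterov's method \cite{su} and its derivation from a Bregman Lagrangian \cite{wibisono} have led to many accelerated flows for affinely constrained problems, including second-order primal-dual systems \cite{bot}, inertial ADMM dynamics \cite{attouch}, and mirror flows \cite{zhao}. Chang and Mesbahi \cite{cm} derived such flows from a single ELR principle. Their main theorem \cite[Thm.~3.4]{cm} gives $\bigO(e^{-b_t})$ rates for the gap, the residual, and the objective, and they leave inequality constraints and nonsmooth problems open. In Euclidean geometry, trajectory convergence and $o(t^{-2})$ rates are now known for affine constraints \cite{hhxf} and for smooth convex inequalities \cite{he}, and \cite{he2} gives a discrete method for composite objectives. Each of these analyses centers a Lyapunov function at a Karush--Kuhn--Tucker (KKT) pair. Such a pair can fail to exist once the domain of the mirror map is curved or a constraint is nonlinear. That case has been studied for other methods. Worst-case complexity bounds for penalty methods appear in \cite{necoara}, and \cite{andrews} bounds the violation of the augmented Lagrangian method by the inverse square root of the accumulated penalty. The recent work \cite{essential} examines primal recovery and decay orders for Uzawa and augmented Lagrangian iterations under degenerate constraint representations.

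In this paper, we find the rate of the ELR flows whether or not a KKT pair exists. We center the multiplier energy at the origin and compare the trajectory with \emph{infeasible} points, namely the solutions of relaxed problems and the output of the flow itself. This produces lower bounds as well as upper bounds. The contributions are: (i) global existence and the rates of \cite[Thm.~3.4]{cm} for nonsmooth problems with convex inequalities, together with a converse showing that the full rates force a multiplier to exist (Theorem~\ref{thm:full}); (ii) the exact order of the violation and of the objective error on each problem that has a bounded solution set and no multiplier, which is our main result (Theorem~\ref{thm:exact}); (iii) a multiplier geometry that keeps the full feasibility rate on these problems, which no strongly convex geometry does; and (iv) the distributional rates of \cite[Thm.~5.1]{cm} without their transport-map condition (Theorem~\ref{thm:dist}). We know of no earlier rates for accelerated primal-dual flows in the absence of multipliers. Table~\ref{tab} compares the results.

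\begin{table}[ht]
\caption{Representative earlier results and this work}
\label{tab}
\begin{center}
\begin{tabular}{lccc}
 & Multiplier & Feasibility & Objective\\
\hline\hline
Thm.~\ref{thm:exact} & none & $\asymp R_t/B_t$ & $\asymp V_t/B_t$\\
Thm.~\ref{thm:full}(a), order one & not needed & $\bigO(1/B_t)$ & $\bigO(1/B_t)^\dagger$\\
Thm.~\ref{thm:full}(b) & assumed & $\bigO(1/B_t)$ & $\bigO(1/B_t)$\\
\cite{cm} & assumed & $\bigO(e^{-b_t})$ & $\bigO(e^{-b_t})$\\
\cite{hhxf,he} & assumed & $o(t^{-2})$ & $o(t^{-2})$\\
\hline\hline
\multicolumn{4}{p{230pt}}{The first three rows refer to the average $\bar x_t$ of \eqref{eq:avg}, and $B_t\ge e^{b_t}$. If $\dot b_t=e^{a_t}$, then $\bar x_t=x_t$ and $B_t=e^{b_t}$. See \eqref{eq:RV} for $R_t,V_t$. $^\dagger$Bound on $F-F^*$ from above.}
\end{tabular}
\end{center}
\end{table}

\section{Problem Formulation}\label{sec:problem}

Consider the problem
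\begin{equation}\label{eq:problem}
\min_{x\in\X}F(x)\quad\text{s.t.}\quad \mathcal Ax=C,\quad c(x)\le0,
\end{equation}
where $\X\subseteq\bbR^n$ is closed and convex, $C\in\bbR^m$, and $F,c_1,\dots,c_k:\bbR^n\to\bbR$ are \emph{convex} and possibly nonsmooth. We assume that the solution set $\X^*$ is nonempty, fix $x^*\in\X^*$, and write $F^*=F(x^*)$. The multi-block problem of \cite{cm} has $k=0$ and a separable $C^1$ objective.

Let $r(x)=(\mathcal Ax-C,c(x))$ be the residual and $\D=\bbR^m\times\bbR^k_+$ the multiplier cone. Put
\[
|v|_+=\max\{\ip{\ell}{v}:\ell\in\D,\ \|\ell\|\le1\},
\]
which is the norm of the projection of $v$ onto $\D$. The \emph{violation} $\nu(x)=|r(x)|_+$ is convex, and it equals $\|r(x)\|$ when $k=0$. For $\mu\ge0$, set
\[
F^\mu=F+\tfrac\mu2\nu^2,\qquad \Lm(x,\lambda)=F^\mu(x)+\ip{\lambda}{r(x)}.
\]
A \emph{multiplier} is a vector $\lambda^*\in\D$ such that $F+\ip{\lambda^*}{r}\ge F^*$ on $\X$. When one exists, the gap is $G_\mu(x)=\Lm(x,\lambda^*)-F^*\ge0$.

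The rates will be governed by the \emph{sensitivity modulus}
\begin{equation}\label{eq:omega}
\omega(\epsilon)=F^*-\inf\{F(x):x\in\X,\ \nu(x)\le\epsilon\}.
\end{equation}
It is concave and nondecreasing, with $\omega(0)=0$. We use two classical facts about it. First (cf.\ \cite{gale}),
\begin{equation}\label{eq:gale}
\text{a multiplier exists}\iff \sup_{\epsilon>0}\omega(\epsilon)/\epsilon<\infty.
\end{equation}
Indeed, a multiplier gives $\omega(\epsilon)\le\|\lambda^*\|\epsilon$. Conversely, if $F+K\nu\ge F^*$ on $\X$, then the minimax theorem \cite[Cor.~37.3.2]{rock} over the compact set $\{\ell\in\D:\|\ell\|\le K\}$ gives a multiplier. Second, if $\X^*$ is bounded, then every set $\{x\in\X:F(x)\le\alpha,\ \nu(x)\le\epsilon\}$ is compact, because the nonempty ones share the recession cone of $\X^*$ \cite[\S8]{rock}. In that case the infimum in \eqref{eq:omega} is attained, $\omega$ is finite and continuous on $[0,\infty)$, and $\omega(\epsilon)\le\omega(1)(1+\epsilon)$.

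Throughout, $K$ is a positive constant that may change from line to line. It may depend on the data and on the trajectory, but not on $t$. We write $f\asymp f'$ if $K^{-1}f'\le f\le Kf'$.

\section{ACCELERATED PRIMAL-DUAL FLOWS}

We first specify the geometries. Write $D_h(y,x)=h(y)-h(x)-\ip{\nabla h(x)}{y-x}$ for the Bregman divergence, $\Phi^*$ for the conjugate of $\Phi$, and $\zeta\ge0$ for the friction coefficient.

\begin{definition}[Admissible geometry]
The primal generator $\Phi_x$ is strongly convex and continuous on $\X$, and $+\infty$ elsewhere. The multiplier generator $\Phi_\lambda$ is convex and continuous on $\D$, and $+\infty$ elsewhere. It is normalized by $\Phi_\lambda(0)=0$, so that $\Phi_\lambda^*\ge0$. The conjugate $\Phi_\lambda^*$ has an open domain and is differentiable there, and $\nabla\Phi_\lambda^*$ is bounded on each sublevel set of $\Phi_\lambda^*$. The friction generators $h_x,h_\lambda$ are convex and $C^2$ on the whole space.
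\end{definition}

All geometries below are admissible.

\begin{definition}[Order of a geometry]
The geometry has \emph{order} $p>1$ if, for all $\ell\in\D$ and $u\in\operatorname{dom}\Phi_\lambda^*$,
\begin{subequations}
\begin{align}
\Phi_\lambda(\ell)+\zeta h_\lambda(\ell)&\le K(1+\|\ell\|^p),\label{eq:G1}\\
\|\nabla\Phi_\lambda^*(u)\|^p&\le K(1+\Phi_\lambda^*(u)).\label{eq:G2}
\end{align}
\end{subequations}
Its friction is \emph{matched} if $\zeta>0$ and $\nabla^2h_\lambda(\ell)\succeq K^{-1}(1+\|\ell\|)^{p-2}I$ everywhere. The geometry has \emph{order one} if \eqref{eq:G1} holds with $p=1$.
\end{definition}

If $\Phi_\lambda$ is $\sigma$-strongly convex, then $\Phi_\lambda^*\ge\frac\sigma2\|\nabla\Phi_\lambda^*\|^2$. The geometries of \cite{cm}, with $C^2$ friction generators, are therefore admissible and satisfy \eqref{eq:G2} with $p=2$. The choice $\Phi_\lambda=h_\lambda=\frac12\|\cdot\|^2$ has order two, and its friction is matched for every $\zeta>0$. The same holds at order $p>1$ for $\Phi_\lambda(\ell)=\|\ell\|^p/p$ and $h_\lambda(\ell)=(1+\|\ell\|^2)^{p/2}$. An example of order one is
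\begin{equation}\label{eq:barrier}
\Phi_\lambda^*(u)=-\log(1-|u|_+^2),\quad h_\lambda(\ell)=\sqrt{1+\|\ell\|^2},
\end{equation}
for which $\Phi_\lambda(\ell)\le\|\ell\|$ on $\D$.

\subsection{Damped flows and their weighted average}

Let $a_t$ be continuous and $b_t,g_t$ be $C^1$ on $[0,\infty)$, with the ideal scaling $\dot b_t\le e^{a_t}=\dot g_t$ of \cite{wibisono}. The scaling is \emph{exact} if $\dot b_t=e^{a_t}$. With the lookahead variables $z_x=\nabla\Phi_x^*(u_x)\in\X$ and $z_\lambda=\nabla\Phi_\lambda^*(u_\lambda)\in\D$, the flow is
\begin{subequations}\label{eq:flow}
\begin{align}
&\dot x=e^{a_t}(z_x-x),\qquad \dot\lambda=e^{a_t}(z_\lambda-\lambda),\label{eq:pos}\\
&\dot u_x+\zeta\nabla^2h_x(x)\dot x\in-e^{a_t+b_t}\partial_x\Lm(x,z_\lambda),\label{eq:primal}\\
&\dot u_\lambda+\zeta\nabla^2h_\lambda(\lambda)\dot\lambda=e^{a_t+b_t}r(x)+e^{b_t}\tfrac{d}{dt}r(x).\label{eq:dual}
\end{align}
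\end{subequations}
A solution is locally absolutely continuous, has $x_0\in\X$ and $u_\lambda(t)\in\operatorname{dom}\Phi_\lambda^*$, and satisfies \eqref{eq:flow} almost everywhere. For affine $r$, the right side of \eqref{eq:dual} is $e^{a_t+b_t}r(z_x)$. Thus, for $k=0$ and smooth $F$, \eqref{eq:flow} is exactly the damped ELR flow of \cite{cm}. For nonlinear $r$, \eqref{eq:dual} uses the tangent extrapolation of \cite{he}.

Define
\[
B_t=e^{b_0}+\int_0^te^{a_\tau+b_\tau}d\tau\ \ge\ e^{b_t}.
\]
We assume that $B_t\to\infty$, which is weaker than $b_t\to\infty$. For a locally absolutely continuous curve $f$, let
\begin{equation}\label{eq:avg}
\bar f_t=\frac1{B_t}\Big[e^{b_t}f_t+\int_0^t(e^{a_\tau}-\dot b_\tau)e^{b_\tau}f_\tau\,d\tau\Big].
\end{equation}
The weights are nonnegative with total mass one, and
\begin{equation}\label{eq:davg}
\tfrac{d}{dt}(B_t\bar f_t)=e^{a_t+b_t}f_t+e^{b_t}\dot f_t.
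\end{equation}
In particular, $\bar x_t$ is computed online from $\dot{\bar x}=(\dot B_t/B_t)(z_x-\bar x)$. \emph{Under exact scaling there is no averaging}: $\bar x_t=x_t$ and $B_t=e^{b_t}$. We write $\bar F_t,\bar F^\mu_t,\bar r_t$ for the averages of $F(x_t),F^\mu(x_t),r(x_t)$.

In place of a Lyapunov function centered at a KKT pair, we use
\begin{align*}
\Delta_t(y)&=\Phi_x(y)+\Phi_x^*(u_x)-\ip{u_x}{y}+\zeta D_{h_x}(y,x),\\
\E_t&=1+\underbrace{\Phi_\lambda^*(u_\lambda)+\zeta D_{h_\lambda}(0,\lambda)}_{\text{Multiplier energy}}\\
&\qquad+\underbrace{\zeta\int_0^te^{-a_\tau}\ip{\nabla^2h_\lambda(\lambda)\dot\lambda}{\dot\lambda}\,d\tau}_{\text{Dissipated energy}},\\
L_t&=1+\Big\|\frac1{B_t}\int_0^te^{a_\tau+b_\tau}z_\lambda\,d\tau\Big\|.
\end{align*}
Note that $\Delta_t(y)\ge0$ and $\E_t,L_t\ge1$.

\begin{lemma}\label{lem:basic}
A solution of \eqref{eq:flow} exists from every initial state with $x_0\in\X$ and $u_\lambda(0)\in\operatorname{dom}\Phi_\lambda^*$, and every solution extends to $[0,\infty)$. There is a continuous function $K_0:\X\to\bbR$ such that, for all $t\ge0$, $y\in\X$, and $\ell\in\D$,
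\begin{gather}
\begin{aligned}
\E_t+\Delta_t(y)&+B_t\big(\bar F^\mu_t-F^\mu(y)\big)\\
&\le K_0(y)+L_tB_t\nu(y),
\end{aligned}\label{eq:I}\\
B_t\ip{\ell}{\bar r_t}\le\E_t+\Phi_\lambda(\ell)+\zeta h_\lambda(\ell)+K(1+\|\ell\|).\label{eq:II}
\end{gather}
Moreover, every locally absolutely continuous curve $f$ satisfies
\begin{equation}\label{eq:inv}
e^{b_t}\|f_t\|\le2\sup_{\tau\le t}B_\tau\|\bar f_\tau\|.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:basic}.
\end{proof}

The results below hold for every solution, so uniqueness is not needed. Bounds on the violation of the unaveraged point $x_t$ will use the condition
\begin{equation}\label{eq:S}
\text{the scaling is exact,}\quad\text{or}\quad r(\X)\subseteq\D.
\end{equation}
It holds automatically if $k=0$. It can always be arranged by writing the inequalities as $\max\{c_j,0\}\le0$, which changes neither $\nu$ nor $\omega$.

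\subsection{Full rates and the existence of multipliers}

\begin{theorem}[Characterization of the full rates]\label{thm:full}
Every solution of \eqref{eq:flow} has the following properties.
\begin{itemize}
\item[(a)] $F(\bar x_t)-F^*\le K/B_t$. If $\X^*$ is bounded, then $\operatorname{dist}(\bar x_t,\X^*)\to0$. If the geometry has order one, then $\nu(\bar x_t)=\bigO(1/B_t)$, and $\nu(x_t)=\bigO(e^{-b_t})$ under \eqref{eq:S}.
\item[(b)] If a multiplier exists, then
\begin{align*}
G_\mu(\bar x_t)+\nu(\bar x_t)+|F(\bar x_t)-F^*|&=\bigO(1/B_t),\\
G_\mu(x_t)+|F(x_t)-F^*|&=\bigO(e^{-b_t}),
\end{align*}
and $\nu(x_t)=\bigO(e^{-b_t})$ under \eqref{eq:S}.
\item[(c)] Conversely, if $|F(\bar x_t)-F^*|=\bigO(1/B_t)$, then a multiplier exists. If $\X^*$ is bounded and \eqref{eq:G2} holds for some $p>1$, then $\nu(\bar x_t)=\bigO(1/B_t)$ also implies that a multiplier exists.
\end{itemize}
\end{theorem}
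\begin{proof}
See Appendix~\ref{app:full}.
\end{proof}

Part (b) contains the rates of \cite[Thm.~3.4]{cm}. Now suppose that $\X^*$ is bounded, the scaling is exact, and there is no multiplier. By part (c), \emph{every} strongly convex multiplier geometry then loses the $\bigO(e^{-b_t})$ feasibility rate, from every initial state. By part (a), the geometry \eqref{eq:barrier} keeps it. That geometry confines the rescaled residual with a barrier, in the spirit of funnel control \cite{funnel}.

\subsection{Friction, geometry, and exact rates}

Let $\X^*$ be bounded, let the geometry have order $p>1$, and put $q=p/(p-1)$. Define
\begin{equation}\label{eq:RV}
V_t=\max_{R\ge0}\big\{B_t\,\omega(R/B_t)-R^q/q\big\},
\end{equation}
and let $R_t$ be the unique maximizer. These numbers do not depend on the trajectory. They describe the classical power penalty problem \cite{bertsekas}
\[
\min_{x\in\X}\ F(x)+\tfrac1qB_t^{q-1}\nu(x)^q,
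\]
whose minimizers have violation $R_t/B_t$ and whose optimal value is $F^*-V_t/B_t$. The next theorem shows that the errors of the flow have exactly these sizes.

\begin{theorem}[Exact convergence rates]\label{thm:exact}
Let $\X^*$ be bounded and let the geometry have order $p>1$. Every solution of \eqref{eq:flow} has the following properties.
\begin{itemize}
\item[(a)] For all $t\ge0$,
\[
\nu(\bar x_t)\le K\frac{1+R_t}{B_t},\quad |F(\bar x_t)-F^*|\le K\frac{1+V_t}{B_t}.
\]
In particular, $\nu(\bar x_t)=o(B_t^{-1/p})$. Both displayed bounds hold for $x_t$ with denominator $e^{b_t}$, the first under \eqref{eq:S}.
\item[(b)] If there is no multiplier, then $R_t,V_t\to\infty$, and
\begin{equation}\label{eq:exact}
\nu(\bar x_t)\asymp\frac{R_t}{B_t},\qquad F^*-F(\bar x_t)\asymp\frac{V_t}{B_t}
\end{equation}
along a sequence of times tending to infinity. If the friction is matched and $B_t=\bigO(e^{b_t})$, then \eqref{eq:exact} holds for all large $t$.
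\item[(c)] Suppose that $\omega(\epsilon)\asymp\epsilon^\gamma$ as $\epsilon\downarrow0$, where $0<\gamma<1$, and put $\kappa=1/(p-(p-1)\gamma)$. Then, for every $\zeta\ge0$, every ideal scaling, and all large $t$,
\begin{equation}\label{eq:holder}
\nu(\bar x_t)\asymp B_t^{-\kappa},\qquad F^*-F(\bar x_t)\asymp B_t^{-\gamma\kappa}.
\end{equation}
Moreover, $\nu(x_t)$ is not $o(B_t^{-\kappa})$, and $|F(x_t)-F^*|$ is not $o(B_t^{-\gamma\kappa})$.
\end{itemize}
\end{theorem}
\begin{proof}
We take $y$ in \eqref{eq:I} to be a penalty minimizer, which bounds the running maximum of $\E_t$ above and below by multiples of $1+R_t^q$. We then take $y=\bar x_t$, which shows that a large $\E_t$ requires a large violation. Matched friction keeps $\E_t$ from falling far below $L_t^p$, and this extends the lower bounds to all large times. The complete proof is in Appendix~\ref{app:exact}.
\end{proof}

\section{SPECIALIZATION TO EXISTING METHODS}

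\subsection{Accelerated primal-dual mirror flows \cite{zhao}}
As shown in \cite[\S IV]{cm}, these flows have $k=0$, $\Phi_\lambda=h_\lambda=\frac12\|\cdot\|^2$, $e^{a_t}=\alpha/t$, and $e^{b_t}=t^2/\alpha^2$, where $\alpha\ge2$ and time starts at some $t_0>0$. Hence $p=2$ and $B_t\asymp e^{b_t}\asymp t^2$. Let $\X^*$ be bounded. Theorem~\ref{thm:exact}(a) gives $\|r(x_t)\|=o(1/t)$ with no constraint qualification. If $\omega(\epsilon)\asymp\epsilon^\gamma$ with $0<\gamma<1$, then
\begin{align*}
\|r(x_t)\|&=\bigO\big(t^{-2/(2-\gamma)}\big),\\
|F(x_t)-F^*|&=\bigO\big(t^{-2\gamma/(2-\gamma)}\big),
\end{align*}
and neither $\bigO$ can be replaced by $o$ on any trajectory. For $\alpha=2$ the scaling is exact, and both estimates are two-sided at all large times.

\subsection{Accelerated ADMM \cite{attouch}}
In the form given in \cite[\S IV]{cm}, these flows have two blocks, Euclidean generators, and $\X=\bbR^n$. A multiplier then exists automatically. Theorem~\ref{thm:full}(b) allows nonsmooth blocks and $\mu=0$. Its bound for $\bar x_t$ is of smaller order than $e^{-b_t}$ whenever $\dot b_t=o(e^{a_t})$. For example, $a_t=0$ and $b_t=\log(1+t)$ give $1/B_t\asymp t^{-2}$, whereas $e^{-b_t}\asymp t^{-1}$. This is the familiar gain from ergodic averaging in saddle-point methods.

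\section{ACCELERATED CONSTRAINED DISTRIBUTION FLOWS}

Following \cite[\S V]{cm}, we minimize $F(\rho)=\sum_{i=1}^NF_i(\rho_i)$ over absolutely continuous laws $\rho_i=\mathrm{Law}(X_i)$ with finite second moments, subject to $r(\rho)=\sum_iA_i\bbE[X_i]-C=0$. Let $(\rho^*,\lambda^*)$ be a saddle pair, so that $r(\rho^*)=0$ and $F+\ip{\lambda^*}{r}\ge F(\rho^*)=:F^*$. Define $F^\mu$, $\Lm$, and $G_\mu$ as before, with $\nu=\|r\|$. Writing $\xi_i=\nabla_{\rho_i}F_i(\rho_i)(X_i)$ for the Wasserstein gradients, the primal flow is
\begin{equation}\label{eq:distflow}
\begin{aligned}
\dot X_i&=e^{a_t}(Z_i-X_i),\\
\dot Z_i&=-e^{a_t+b_t}\big[\xi_i+A_i^\top(z_\lambda+\mu r(\rho))\big].
\end{aligned}
\end{equation}
The multiplier follows \eqref{eq:pos} and \eqref{eq:dual} with $r(\rho_t)$ in place of $r(x_t)$. The flow of \cite{cm} is the case $\Phi_\lambda=\frac12\|\cdot\|^2$.

Let $T_{i,t}$ be the optimal quadratic transport map from $\rho_{i,t}$ to $\rho_i^*$, and put $Y_t=(T_{i,t}(X_{i,t}))_i$. Inner products of random vectors are taken in $L^2$. We consider global solutions for which $X$ and $Z$ are $C^1$ curves in $L^2$. Smoothness and displacement convexity of $F$ are assumed in the form
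\begin{equation}\label{eq:distass}
\tfrac{d}{dt}F(\rho_t)=\ip{\xi}{\dot X},\quad F^*\ge F(\rho_t)+\ip{\xi}{Y-X}.
\end{equation}
The proof of \cite[Thm.~5.1]{cm} uses both relations. It also assumes the condition $\bbE\ip{Z_i-Y_i}{\dot Y_i}=0$ of \cite{taghvaei}, which is automatic in dimension one. We need neither this condition nor differentiability of $Y_t$.

\begin{theorem}[Distributional convergence rates]\label{thm:dist}
Under \eqref{eq:distass}, in every dimension and for every admissible multiplier geometry,
\[
G_\mu(\rho_t)+\|r(\rho_t)\|+|F(\rho_t)-F^*|=\bigO(e^{-b_t}).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:dist}.
\end{proof}

For unconstrained flows, rates without the transport-map condition were obtained in \cite{wangli,chen}. We borrow from \cite{chen} the idea of bounding the second derivative of the squared Wasserstein distance from above.

\section{EXAMPLES}

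Both examples use the exact scaling $e^{a_t}=2/(1+t)$, $e^{b_t}=(1+t)^2$ from the simulations in \cite{cm}. Each has a linear objective and a single affine constraint.

\subsection{A semidefinite program}
Let $\X$ be the set of $2\times2$ positive semidefinite matrices of trace one, and let $\Phi_x$ be the negative von Neumann entropy. Minimize $x_{12}$ subject to $x_{11}=0$. Then $\omega(\epsilon)=\sqrt{\epsilon(1-\epsilon)}$ for $\epsilon\le\frac12$, so $\gamma=\frac12$. With the Euclidean multiplier geometry, every trajectory satisfies
\[
\|r(x_t)\|\asymp t^{-4/3},\qquad F^*-F(x_t)\asymp t^{-2/3}.
\]
Thus even the weaker estimate $|F-F^*|^2=\bigO(e^{-b_t})$ of \cite{cm} can fail once the KKT assumption is dropped. With the geometry \eqref{eq:barrier}, Theorem~\ref{thm:full}(a) and the inequality $F^*-F\le\omega(\nu)$ give
\[
\|r(x_t)\|=\bigO(t^{-2}),\qquad |F(x_t)-F^*|=\bigO(t^{-1}).
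\]
Changing the multiplier geometry therefore improves both exponents at the same time scaling.

\subsection{An arbitrary modulus}
Let $\varpi$ be continuous, concave, and nondecreasing on $[0,1]$, with $\varpi(0)=0$. Minimize $x_2$ subject to $x_1=0$ over
\[
\X=\{x\in\bbR^2:0\le x_1\le1,\ -\varpi(x_1)\le x_2\le0\}.
\]
Then $\omega=\varpi$ on $[0,1]$. Taking $\varpi(\epsilon)=\epsilon^\gamma$ with $\gamma\downarrow0$ shows that the exponent $1/p$ in Theorem~\ref{thm:exact}(a) cannot be increased. For $\varpi(\epsilon)=\epsilon\log(e/\epsilon)$ and $p=2$, we have $R_t=\log(B_t/R_t)$ and $V_t=R_t+R_t^2/2$. With Euclidean friction and $\zeta>0$, Theorem~\ref{thm:exact}(b) then gives
\[
\|r(x_t)\|\asymp\frac{\log t}{t^2},\qquad F^*-F(x_t)\asymp\frac{\log^2t}{t^2}.
\]

\section{CONCLUSIONS}

Under exact scaling, the full rates of the ELR flows hold precisely when a multiplier exists. Otherwise, for bounded solution sets and geometries of order $p>1$, the rates are those of a static penalty problem determined by $p$. Two cases are not settled here. Without matched friction, and for a modulus that is not of power type, our lower bounds hold only along a sequence of times. For scalings that are not exact, the converse and the two-sided estimates concern $\bar x_t$, and our bounds for $x_t$ may be weak when $B_t/e^{b_t}$ is unbounded.

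\section*{APPENDIX}

\subsection{Proof of Lemma~\ref{lem:basic}}\label{app:basic}

Put $w_x=u_x+\zeta\nabla h_x(x)$ and $w_\lambda=u_\lambda+\zeta\nabla h_\lambda(\lambda)$. The left sides of \eqref{eq:primal} and \eqref{eq:dual} are $\dot w_x$ and $\dot w_\lambda$. By \eqref{eq:pos}, $x_t$ is a weighted average of $x_0$ and the past values of $z_x$, so $x_t\in\X$. We first prove the inequalities on any interval where a solution exists.

\emph{Proof of \eqref{eq:I}.} Write $\dot w_x=-e^{a_t+b_t}\eta$ with $\eta\in\partial_x\Lm(x,z_\lambda)$. Finite convex functions are locally Lipschitz, so $F^\mu(x_t)$ and $r(x_t)$ are locally absolutely continuous. The function $\tau\mapsto\Lm(x_\tau,z_\lambda(t))-\ip{\eta(t)}{x_\tau}$ is minimized at $\tau=t$. Hence, for almost every $t$,
\[
\ip{\eta}{\dot x}=\dot F^\mu+\ip{z_\lambda}{\dot r}.
\]
Using $z_x-x=e^{-a_t}\dot x$ and the subgradient inequality, we obtain
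\begin{equation}\label{eq:dDelta}
\begin{aligned}
\dot\Delta_t(y)&=\ip{\dot w_x}{z_x-y}-\zeta e^{-a_t}\ip{\nabla^2h_x(x)\dot x}{\dot x}\\
&\le e^{a_t+b_t}\ip{\eta}{y-x}-e^{b_t}\ip{\eta}{\dot x}\\
&\le e^{a_t+b_t}\big[\Lm(y,z_\lambda)-\Lm(x,z_\lambda)\big]\\
&\qquad-e^{b_t}\big[\dot F^\mu+\ip{z_\lambda}{\dot r}\big].
\end{aligned}
\end{equation}
Since $\frac{d}{dt}D_{h_\lambda}(0,\lambda)=\ip{\nabla^2h_\lambda(\lambda)\dot\lambda}{\lambda}$ and $z_\lambda=\lambda+e^{-a_t}\dot\lambda$,
\begin{equation}\label{eq:dE}
\dot\E_t=\ip{\dot w_\lambda}{z_\lambda}=e^{a_t+b_t}\ip{z_\lambda}{r}+e^{b_t}\ip{z_\lambda}{\dot r}.
\end{equation}
Adding \eqref{eq:dDelta}, \eqref{eq:dE}, and \eqref{eq:davg} for $f_t=F^\mu(x_t)$ gives
\[
\tfrac{d}{dt}\big[\E_t+\Delta_t(y)+B_t\bar F^\mu_t\big]\le e^{a_t+b_t}\Lm(y,z_\lambda).
\]
We integrate, and use that $\int_0^te^{a_\tau+b_\tau}z_\lambda\,d\tau$ lies in $\D$ and has norm at most $L_tB_t$. This yields \eqref{eq:I} with
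\[
K_0(y)=\E_0+\Delta_0(y)+e^{b_0}\big(F^\mu(x_0)-F^\mu(y)\big).
\]

\emph{Proof of \eqref{eq:II}.} By \eqref{eq:dual} and \eqref{eq:davg}, $B_t\bar r_t-w_\lambda$ is constant. This link between residual and multiplier also underlies the feasibility estimates in \cite{cm,he}. The claim follows from
\begin{align*}
\ip{\ell}{u_\lambda}&\le\Phi_\lambda(\ell)+\Phi_\lambda^*(u_\lambda),\\
\ip{\ell}{\nabla h_\lambda(\lambda)}&\le h_\lambda(\ell)-h_\lambda(0)+D_{h_\lambda}(0,\lambda).
\end{align*}

\emph{Proof of \eqref{eq:inv}.} Let $J_t=B_t\bar f_t$ and $\theta_t=e^{g_t-b_t}$, so that $\dot\theta_t\ge0$. By \eqref{eq:davg}, $\frac{d}{dt}(e^{g_t}f_t)=\theta_t\dot J_t$. Also $e^{g_0}f_0=\theta_0J_0$. Integration by parts gives
\[
e^{b_t}f_t=J_t-\theta_t^{-1}\int_0^t\dot\theta_\tau J_\tau\,d\tau,
\]
and \eqref{eq:inv} follows.

\emph{Existence.} With $v=w_\lambda-e^{b_t}r(x)$, equation \eqref{eq:dual} becomes $\dot v=(e^{a_t}-\dot b_t)e^{b_t}r(x)$. In the variables $(x,\lambda,w_x,v)$, the flow is thus a first-order differential inclusion on the open set where $u_\lambda\in\operatorname{dom}\Phi_\lambda^*$. Its right side is upper semicontinuous with nonempty compact convex values. Such an inclusion has a local solution from every initial state \cite[Ch.~2, \S1]{aubin}.

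Consider a solution on a bounded interval $[0,t_1)$, and let
\[
\chi_t=\max\Big\{\|x_0-x^*\|,\ \sup_{\tau\le t}\|z_x(\tau)-x^*\|\Big\}.
\]
Then $\|x_\tau-x^*\|\le\chi_t$ for $\tau\le t$, and the subgradient inequality for $F$ at $x^*$ gives $\bar F^\mu_t-F^*\ge-K\chi_t$. By \eqref{eq:I} with $y=x^*$ and the strong convexity of $\Phi_x$,
\[
\E_t+K^{-1}\|z_x-x^*\|^2\le K(1+\chi_t),\qquad t<t_1.
\]
Hence $\chi_t$ and $\E_t$ are bounded. Therefore $u_\lambda$ stays in a sublevel set of $\Phi_\lambda^*$, which is a closed subset of its domain, and $z_\lambda$ is bounded. It follows that $x$, $\lambda$, and the right side of the inclusion are bounded. The state then has a limit at $t_1$ inside the open set, and the solution can be continued. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:full}}\label{app:full}

We use the rescaled errors
\[
s_t=B_t\nu(\bar x_t),\quad S_t=B_t|\bar r_t|_+,\quad U_t=B_t(F^*-\bar F_t).
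\]
Jensen's inequality and \eqref{eq:omega} give $s_t\le S_t$ and
\begin{equation}\label{eq:jensen}
U_t\le B_t\big(F^*-F(\bar x_t)\big)\le B_t\,\omega(s_t/B_t).
\end{equation}
Taking $y=x^*$ in \eqref{eq:I} gives
\begin{equation}\label{eq:T1}
\E_t\le K+U_t.
\end{equation}
For each $\varrho>0$, maximizing \eqref{eq:II} over $\ell\in\D$ with $\|\ell\|\le\varrho$ gives a constant $K_\varrho$ such that
\begin{equation}\label{eq:rho}
\varrho S_t\le\E_t+K_\varrho.
\end{equation}
Finally, under \eqref{eq:S} we have
\begin{equation}\label{eq:last}
e^{b_t}\nu(x_t)\le2\sup_{\tau\le t}S_\tau.
\end{equation}
This is immediate for exact scaling. If $r(\X)\subseteq\D$, then $|\bar r_t|_+=\|\bar r_t\|$, and it follows from \eqref{eq:inv}.

\emph{Part (a).} By \eqref{eq:T1}, $U_t\ge-K$, and \eqref{eq:jensen} gives the first claim. Suppose that $\X^*$ is bounded. By \eqref{eq:jensen}--\eqref{eq:rho},
\[
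\varrho\,\nu(\bar x_t)\le\omega(1)\big(1+\nu(\bar x_t)\big)+(K+K_\varrho)/B_t.
\]
Thus $\limsup_t\nu(\bar x_t)\le\omega(1)/(\varrho-\omega(1))$ for every $\varrho>\omega(1)$, so $\nu(\bar x_t)\to0$. Eventually $\bar x_t$ lies in the compact set $\{x\in\X:F\le F^*+1,\ \nu\le1\}$, and all its cluster points are optimal. Hence $\operatorname{dist}(\bar x_t,\X^*)\to0$ and $F(\bar x_t)\to F^*$.

For a geometry of order one, \eqref{eq:rho} holds with $K_\varrho=K(1+\varrho)$. Letting $\varrho\to\infty$ at fixed $t$ gives $S_t\le K$. The claims follow from $s_t\le S_t$ and \eqref{eq:last}.

\emph{Part (b).} Averaging the inequality $F^*-F(x_\tau)\le\ip{\lambda^*}{r(x_\tau)}$ gives $U_t\le\|\lambda^*\|S_t$. Then \eqref{eq:T1} and \eqref{eq:rho} with $\varrho=\|\lambda^*\|+1$ give $S_t\le K$, and so $|U_t|\le K$. By \eqref{eq:I} with $y=x^*$, the average $\bar G_t$ of $G_\mu(x_t)$ satisfies
\[
0\le B_t\bar G_t=B_t(\bar F^\mu_t-F^*)+B_t\ip{\lambda^*}{\bar r_t}\le K.
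\]
The bounds for $x_t$ follow from \eqref{eq:inv} and \eqref{eq:last}. Those for $\bar x_t$ follow from Jensen's inequality, \eqref{eq:jensen}, and $\omega(\epsilon)\le\|\lambda^*\|\epsilon$.

\emph{Part (c).} We use the following observation.

\begin{lemma}\label{lem:bounded}
If $\E_t$ is bounded and $F(\bar x_t)\to F^*$, then a multiplier exists.
\end{lemma}
\begin{proof}
By admissibility, $z_\lambda$ is bounded, so $L_t\le K$. Fix $y\in\X$, divide \eqref{eq:I} by $B_t$, use $\bar F_t^\mu\ge F(\bar x_t)$, and let $t\to\infty$. This gives $F^*\le F^\mu(y)+K\nu(y)$, so $\omega(\epsilon)\le K\epsilon+\mu\epsilon^2/2$. Since $\omega(\epsilon)/\epsilon$ is nonincreasing, it is at most $K$, and \eqref{eq:gale} applies.
\end{proof}

If $|F(\bar x_t)-F^*|=\bigO(1/B_t)$, then $\E_t$ is bounded by \eqref{eq:jensen} and \eqref{eq:T1}, and Lemma~\ref{lem:bounded} applies.

Now let $\X^*$ be bounded and assume \eqref{eq:G2}. By part (a), $\bar x_t$ is bounded, and hence so is $K_0(\bar x_t)$. Since \eqref{eq:I} holds for every pair $(t,y)$, we may take $y=\bar x_t$. Jensen's inequality for $F^\mu$ then gives
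\begin{equation}\label{eq:T2}
\E_t\le K+L_ts_t.
\end{equation}
With $M_t=\max_{\tau\le t}\E_\tau$, condition \eqref{eq:G2} gives
\begin{equation}\label{eq:L}
L_t\le1+\sup_{\tau\le t}\|z_\lambda(\tau)\|\le KM_t^{1/p}.
\end{equation}
If $s_t$ is bounded, then $M_t\le K+KM_t^{1/p}$. As $p>1$, $M_t$ is bounded, and Lemma~\ref{lem:bounded} applies again. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

We keep the notation of Appendix~\ref{app:full}. The inequalities \eqref{eq:jensen}, \eqref{eq:T1}, \eqref{eq:T2}, and \eqref{eq:L} all hold under the present assumptions.

\emph{Step 1: the penalty problem.} Optimality of $R_t$ in the concave problem \eqref{eq:RV} means that, for all $s\ge0$,
\begin{equation}\label{eq:super}
B_t\,\omega(s/B_t)\le B_t\,\omega(R_t/B_t)+R_t^{q-1}(s-R_t).
\end{equation}
Thus $R_t^{q-1}$ is a supergradient of $\omega$ at $\epsilon_t=R_t/B_t$. If $t'>t$ and $R_{t'}<R_t$, then $\epsilon_{t'}<\epsilon_t$, and concavity gives $R_{t'}^{q-1}\ge R_t^{q-1}$, a contradiction. So $R_t$ is nondecreasing. So is $V_t$, because $B\omega(R/B)$ is nondecreasing in $B$. Taking $s=0$ in \eqref{eq:super} gives
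\begin{equation}\label{eq:RqV}
R_t^q\le B_t\,\omega(\epsilon_t),\qquad\text{hence}\qquad R_t^q\le pV_t.
\end{equation}
In particular, $B_t^{q-1}\epsilon_t^q\le\omega(1)(1+\epsilon_t)$. Therefore $\epsilon_t$ is bounded and tends to zero, and $R_t^q=o(B_t)$. If $R_t$ is bounded, then letting $t\to\infty$ in $\omega(\epsilon)\le\omega(\epsilon_t)+R_t^{q-1}\epsilon$ gives $\omega(\epsilon)\le K\epsilon$. By \eqref{eq:gale}, it follows that $R_t,V_t\to\infty$ when there is no multiplier.

\emph{Step 2: infeasible comparison points.} Let $\epsilon_{\max}=1+\sup_t\epsilon_t$. For $\epsilon\le\epsilon_{\max}$, the minimizers in \eqref{eq:omega} lie in one compact set, on which $K_0$ is bounded. Use such a minimizer as $y$ in \eqref{eq:I}. Since $\frac\mu2\epsilon^2\le KL_t\epsilon$, we get
\begin{equation}\label{eq:T3}
\E_t+B_t\,\omega(\epsilon)\le K+U_t+KL_tB_t\epsilon,
\end{equation}
with $K$ independent of $\epsilon\in[0,\epsilon_{\max}]$. Now set $\epsilon=\epsilon_t$, and bound $U_t$ by \eqref{eq:jensen} and \eqref{eq:super}. The terms $B_t\omega(\epsilon_t)$ cancel, which leaves
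\begin{equation}\label{eq:T4}
\E_t+R_t^q\le K+R_t^{q-1}s_t+KL_tR_t.
\end{equation}
By \eqref{eq:G1}, inequality \eqref{eq:rho} holds with $K_\varrho=K(1+\varrho^p)$. Choosing $\varrho=\E_t^{1/p}$ gives
\begin{equation}\label{eq:SE}
s_t\le S_t\le K\E_t^{1/q}.
\end{equation}

\emph{Step 3: upper bounds.} Insert \eqref{eq:L} and \eqref{eq:SE} into \eqref{eq:T4}, and take the maximum over $[0,t]$. Since $R_t$ is nondecreasing,
\[
M_t\le K+KR_t^{q-1}M_t^{1/q}+KR_tM_t^{1/p}.
\]
By Young's inequality and $(q-1)p=q$, each of the last two terms is at most $\frac14M_t+KR_t^q$. Hence
\begin{equation}\label{eq:upper}
M_t\le K(1+R_t^q),\qquad S_t\le K(1+R_t).
\end{equation}
By \eqref{eq:T1}, \eqref{eq:jensen}, \eqref{eq:RV}, and \eqref{eq:RqV},
\begin{align*}
-K\le U_t&\le B_t\big(F^*-F(\bar x_t)\big)\\
&\le V_t+s_t^q/q\le K(1+V_t).
\end{align*}
This proves the two bounds for $\bar x_t$, and $R_t=o(B_t^{1/q})$ gives $\nu(\bar x_t)=o(B_t^{-1/p})$. The bounds for $x_t$ follow from \eqref{eq:inv}, \eqref{eq:last}, and the monotonicity of $R_t$ and $V_t$. This proves (a).

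\emph{Step 4: lower bounds.} Suppose that there is no multiplier. Let $\mathcal T$ be any unbounded set of times on which
\begin{equation}\label{eq:good}
L_t\le K\E_t^{1/p}.
\end{equation}
Such a set exists. Indeed, $\E_t$ is continuous, and it is unbounded by Lemma~\ref{lem:bounded} and Theorem~\ref{thm:full}(a). The set $\{t:\E_t=M_t\}$ is therefore unbounded, and \eqref{eq:good} holds on it by \eqref{eq:L}.

For $t\in\mathcal T$, \eqref{eq:T4} and \eqref{eq:SE} give
\[
R_t^q\le K+KR_t^{q-1}\E_t^{1/q}+KR_t\E_t^{1/p}.
\]
By Young's inequality and $\E_t\ge1$, we get $R_t^q\le K\E_t$. Thus $\E_t\to\infty$ along $\mathcal T$, and the additive constants in \eqref{eq:T1} and \eqref{eq:T2} can be absorbed for large $t\in\mathcal T$. From \eqref{eq:T2} and \eqref{eq:good},
\[
s_t\ge K^{-1}\E_t^{1/q}\ge K^{-1}R_t.
\]
From \eqref{eq:T1}, $\E_t\le2U_t$. Then \eqref{eq:T3} with $\epsilon=\epsilon_t$ gives
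\begin{align*}
V_t\le B_t\,\omega(\epsilon_t)&\le K+U_t+K\E_t^{1/p}R_t\\
&\le U_t+K\E_t\le KU_t.
\end{align*}
Together with \eqref{eq:jensen} and part (a), this proves \eqref{eq:exact} for all large $t\in\mathcal T$.

\emph{Step 5: matched friction.} Suppose that the friction is matched and $B_t\le Ke^{b_t}$. We show that \eqref{eq:good} holds for every $t$. Put $\psi_t=(1+\|\lambda_t\|)^{p/2}$. Taylor's formula gives
\[
D_{h_\lambda}(0,\lambda)\ge K^{-1}\int_0^{\|\lambda\|}\sigma(1+\sigma)^{p-2}d\sigma,
\]
so $\psi_t^2\le K\E_t$. Moreover, $\dot\psi^2\le K\ip{\nabla^2h_\lambda(\lambda)\dot\lambda}{\dot\lambda}$ almost everywhere. For $\tau\le t$, the Cauchy--Schwarz inequality and the dissipation term of $\E_t$ give
\begin{align*}
|\psi_t-\psi_\tau|^2&\le\int_\tau^te^{a_\sigma}d\sigma\int_\tau^te^{-a_\sigma}\dot\psi_\sigma^2\,d\sigma\\
&\le K(g_t-g_\tau)\E_t.
\end{align*}
Hence $\|\lambda_\tau\|^p\le K(1+g_t-g_\tau)\E_t$. Averaging over $\tau$ and using Jensen's inequality, we obtain
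\[
\|\bar\lambda_t\|^p\le K(1+g_t-\bar g_t)\E_t.
\]
By \eqref{eq:davg},
\[
\tfrac{d}{dt}\big[B_t(g_t-\bar g_t)\big]=(B_t-e^{b_t})e^{a_t}\le K\dot B_t,
\]
so $g_t-\bar g_t\le K$. Also by \eqref{eq:davg}, $\int_0^te^{a_\tau+b_\tau}z_\lambda\,d\tau=B_t\bar\lambda_t-e^{b_0}\lambda_0$. Therefore $L_t\le1+\|\lambda_0\|+\|\bar\lambda_t\|\le K\E_t^{1/p}$. Step 4 now applies with $\mathcal T=[0,\infty)$, which completes (b).

\emph{Step 6: power-type moduli.} Let $\omega(\epsilon)\asymp\epsilon^\gamma$, and let $t$ be large. Since $\kappa=(q-1)/(q-\gamma)$, the number $Q_t=B_t^{1-\kappa}$ satisfies $Q_t^q=B_t^{1-\gamma\kappa}$. By \eqref{eq:RqV}, $R_t^q\le KB_t^{1-\gamma}R_t^\gamma$. Hence $R_t\le KQ_t$ and $V_t\le B_t\omega(\epsilon_t)\le KQ_t^q$, and part (a) gives the upper bounds in \eqref{eq:holder}.

By \eqref{eq:L} and \eqref{eq:upper}, $L_t\le KQ_t^{q-1}$. For $\delta\in(0,1)$, taking $\epsilon=\delta B_t^{-\kappa}$ in \eqref{eq:T3} gives
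\[
U_t\ge\big(K^{-1}\delta^\gamma-K\delta\big)Q_t^q-K,
\]
with $K$ independent of $\delta$. As $\gamma<1$, the bracket is positive for a small fixed $\delta$. By \eqref{eq:jensen} and $\nu(\bar x_t)\to0$,
\[
K^{-1}B_t^{-\gamma\kappa}\le U_t/B_t\le F^*-F(\bar x_t)\le K\nu(\bar x_t)^\gamma.
\]
This proves both lower bounds in \eqref{eq:holder}.

It remains to treat $x_t$. The function $P_t=B_t-e^{b_t}$ is nondecreasing with $P_0=0$, and $B_t\bar f_t=e^{b_t}f_t+\int_0^tf\,dP$. Since $P\le B$, for $0<\beta<1$ we have
\[
\int_0^tB^{-\beta}dP\le\int_0^{P_t}\sigma^{-\beta}d\sigma\le\frac{B_t^{1-\beta}}{1-\beta}.
\]
Thus $f_t=o(B_t^{-\beta})$ implies $\bar f_t=o(B_t^{-\beta})$. For $f_t=\nu(x_t)$ and $\beta=\kappa$, this would contradict $\bar f_t\ge\nu(\bar x_t)\ge K^{-1}B_t^{-\kappa}$. For $f_t=|F(x_t)-F^*|$ and $\beta=\gamma\kappa$, it would contradict $\bar f_t\ge U_t/B_t\ge K^{-1}B_t^{-\gamma\kappa}$. This proves (c). \hfill$\blacksquare$

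\subsection{Proof of Theorem~\ref{thm:dist}}\label{app:dist}

Use $g=g_t$ as the time variable, and denote $d/dg$ by a prime. Then $X'=Z-X$, so $X$ is a $C^2$ curve in $L^2$. Let
\[
d(g)=\tfrac12\sum_iW_2^2(\rho_i,\rho_i^*)=\tfrac12\|X(g)-Y(g)\|^2.
\]
For each fixed time $\sigma$, the variable $Y_i(\sigma)$ has law $\rho_i^*$. Hence
\[
d(g)\le d_\sigma(g):=\tfrac12\|X(g)-Y(\sigma)\|^2,
\]
with equality at $g=\sigma$. Since $\|Y(\sigma)\|$ does not depend on $\sigma$, the first and second derivatives of $d_\sigma$ are bounded on compact intervals, uniformly in $\sigma$. On each such interval, $d=\inf_\sigma d_\sigma$ is therefore Lipschitz and is the sum of a concave function and a quadratic. Its right derivative $d'_+$ is right-continuous and differentiable almost everywhere, and the increments of $d'_+$ are at most the integrals of $d''$. Comparing $d$ with the majorant that touches it gives, almost everywhere,
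\[
d'=\ip{X'}{X-Y},\qquad d''\le\|X'\|^2+\ip{X''}{X-Y}.
\]

Define $\Delta=d+d'_++\frac12\|X'\|^2$. Almost everywhere $\Delta=\frac12\|Z-Y\|^2$, so $\Delta\ge0$ everywhere by right-continuity. The increments of $\Delta$ are at most the integrals of $\Delta'$, and almost everywhere
\[
\Delta'\le\ip{X'+X''}{X+X'-Y}=\ip{Z'}{Z-Y}.
\]
Return to the time $t$. By \eqref{eq:distflow}, \eqref{eq:distass}, and $\sum_iA_i\bbE[Y_i-X_i]=-r(\rho)$,
\[
\dot\Delta\le e^{a_t+b_t}\big[F^*-\Lm(\rho,z_\lambda)\big]-e^{b_t}\big[\dot F^\mu+\ip{z_\lambda}{\dot r}\big].
\]
This is \eqref{eq:dDelta} with $\rho^*$ in place of $y$. The relations \eqref{eq:dE} and \eqref{eq:II} involve only the multiplier equations, so they still hold. As in Appendix~\ref{app:basic}, we obtain
\[
\E_t+B_t(\bar F^\mu_t-F^*)\le K,
\]
and with it \eqref{eq:T1} and \eqref{eq:rho}. Averaging the saddle inequality gives $U_t\le\|\lambda^*\|S_t$. Taking $\varrho=\|\lambda^*\|+1$ shows, as in the proof of Theorem~\ref{thm:full}(b), that $B_t\|\bar r_t\|$, $B_t|\bar F_t-F^*|$, and $B_t\bar G_t$ are bounded. The three rates follow from \eqref{eq:inv}. \hfill$\blacksquare$

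\begin{thebibliography}{99}

\bibitem{su} W.~Su, S.~Boyd, and E.~J. Cand\`es, ``A differential equation for modeling Nesterov's accelerated gradient method: Theory and insights,'' \emph{J. Mach. Learn. Res.}, vol.~17, 2016.

\bibitem{wibisono} A.~Wibisono, A.~C. Wilson, and M.~I. Jordan, ``A variational perspective on accelerated methods in optimization,'' \emph{Proc. Natl. Acad. Sci. USA}, vol.~113, 2016.

\bibitem{bot} R.~I. Bo\c{t} and D.-K. Nguyen, ``Improved convergence rates and trajectory convergence for primal-dual dynamical systems with vanishing damping,'' \emph{J. Differential Equations}, vol.~303, 2021.

\bibitem{attouch} H.~Attouch, Z.~Chbani, J.~Fadili, and H.~Riahi, ``Fast convergence of dynamical ADMM via time scaling of damped inertial dynamics,'' \emph{J. Optim. Theory Appl.}, vol.~193, 2022.

\bibitem{zhao} Y.~Zhao, X.~Liao, X.~He, M.~Zhou, and C.~Li, ``Accelerated primal-dual mirror dynamics for centralized and distributed constrained convex optimization problems,'' \emph{J. Mach. Learn. Res.}, vol.~24, 2023.

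\bibitem{cm} C.~Chang and M.~Mesbahi, ``Unifying variational view of accelerated primal-dual methods,'' arXiv:2609.09454, 2026.

\bibitem{hhxf} X.~He, N.-J. Huang, Y.-B. Xiao, and Y.-P. Fang, ``Trajectory convergence and $o(t^{-2})$ rates for Nesterov accelerated primal-dual dynamics without Lipschitz gradient assumption,'' arXiv:2605.18236, 2026.

\bibitem{he} X.~He, ``Accelerated primal-dual dynamical systems for convex optimization with nonlinear inequality constraints,'' arXiv:2609.01415, 2026.

\bibitem{he2} X.~He, ``Augmented Lagrangian methods with Nesterov acceleration for convex optimization with nonlinear inequality constraints,'' arXiv:2611.20134, 2026.

\bibitem{necoara} I.~Necoara, A.~Patrascu, and F.~Glineur, ``Complexity of first-order inexact Lagrangian and penalty methods for conic convex programming,'' \emph{Optim. Methods Softw.}, vol.~34, no.~2, pp.~305--335, 2019.

\bibitem{andrews} R.~Andrews, J.~Carpentier, and A.~Taylor, ``Augmented Lagrangian methods for infeasible convex optimization problems and diverging proximal-point algorithms,'' arXiv:2506.22428, 2025.

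\bibitem{essential} ``Essential multiplier methods for degenerate convex constraint representations,'' preprint, arXiv:2612.42148.

\bibitem{gale} D.~Gale, ``A geometric duality theorem with economic applications,'' \emph{Rev. Econom. Stud.}, vol.~34, 1967.

\bibitem{rock} R.~T. Rockafellar, \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem{funnel} A.~Ilchmann, E.~P. Ryan, and C.~J. Sangwin, ``Tracking with prescribed transient behaviour,'' \emph{ESAIM Control Optim. Calc. Var.}, vol.~7, 2002.

\bibitem{bertsekas} D.~P. Bertsekas, \emph{Constrained Optimization and Lagrange Multiplier Methods}. Academic Press, 1982.

\bibitem{taghvaei} A.~Taghvaei and P.~G. Mehta, ``Accelerated flow for probability distributions,'' in \emph{Proc. Int. Conf. Machine Learning}, 2019.

\bibitem{wangli} Y.~Wang and W.~Li, ``Accelerated information gradient flow,'' \emph{J. Sci. Comput.}, vol.~90, 2022.

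\bibitem{chen} S.~Chen, Q.~Li, O.~Tse, and S.~J. Wright, ``Accelerating optimization over the space of probability measures,'' arXiv:2310.04006, 2023.

\bibitem{aubin} J.-P. Aubin and A.~Cellina, \emph{Differential Inclusions}. Springer, 1984.

\end{thebibliography}

\end{document}
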